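# The Complexity of Matching the k-means Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Running the k-means method for $T$ iterations on $n$ points with $k$ centers takes $nkT$ distance computations. We prove that, under the randomized Strong Exponential Time Hypothesis, no algorithm saves a polynomial factor over this in the worst case. This holds even if the algorithm may output any clustering whose cost is within a certain constant factor $\alpha>1$ of the cost that the method reaches from the given initial centers. The bound applies when $k$ and $T$ are bounded by fixed powers of $n$, for unweighted points with $O(\log n)$-bit coordinates in polylogarithmic dimension. With no bound on $T$, matching the method within a given factor in polynomial time is essentially as hard as approximating the optimal clustering within that factor. For points with weights written in binary, matching within some constant factor remains NP-hard when the method is seeded by k-means++.

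**Keywords and phrases** k-means, Lloyd's algorithm, fine-grained complexity, hardness of approximation

## 1 Introduction

The k-means method, or Lloyd's algorithm [18], is the standard heuristic for clustering in Euclidean space. Its input is a set $\mathcal X$ of $n$ points in $\mathbb R^d$ and a list $\mathcal C$ of $k$ initial centers. An iteration assigns every point to its nearest center and then moves every center to the mean of its points. The method stops when the assignment repeats. No iteration increases the *cost*, the sum of squared distances from the points to their nearest centers.

Three things are known about making the method faster.

1. A direct implementation of $T$ iterations computes $nkT$ distances. Many accelerated implementations skip most of these in practice and return the same output (see e.g. [12, 20]).
2. The number $T$ can be exponential in $n$ [7, 25]. It is polynomial when the coordinates are polynomially bounded integers [14], and in expectation under small Gaussian perturbations [6].
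3. Roughgarden and Wang [23] proved that computing the final centers is PSPACE-hard. Similar theorems hold for the simplex method [2, 11, 13] and the Hartigan–Wong method [19].

Roughgarden and Wang read their theorem as evidence that the method's work is not wasted, since no shortcut leads to its final state. This reading has two gaps. First, PSPACE-hardness says nothing about runs of polynomial length, which are the ones that people accelerate. Second, a user does not need the method's own final state, and would accept any clustering that is equally good. Such a clustering can be found with an NP oracle, so PSPACE-hardness is unlikely to bear on this question.

We close both gaps. Say that an algorithm *$\alpha$-matches* the k-means method on $(\mathcal X,\mathcal C)$ if it outputs $k$ centers whose cost is at most $\alpha$ times the method's final cost. A randomized algorithm must do so with probability $2/3$.

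▶ **Theorem 1.** *There is a constant $\alpha>1$ for which the following holds under the randomized Strong Exponential Time Hypothesis. For all $0<\kappa\le1$ and $\tau,\varepsilon>0$ there is a constant $C$ such that no $O(n^{1+\kappa+\tau-\varepsilon})$-time algorithm $\alpha$-matches the k-means method on all inputs where*

- *there are at most $n$ distinct, unweighted points and at most $n^\kappa$ centers;*
- *the dimension is at most $\log^C n$ and the coordinates are integers of magnitude at most $n^C$;*
- *the method stops within $n^\tau$ iterations.*

The direct implementation takes time $n^{1+\kappa+\tau}\operatorname{polylog}n$ on these inputs, so the exponent is tight. The reduction also tolerates Gaussian noise of sufficiently small inverse-polynomial relative magnitude, a regime in which the smoothed bound of [6] is polynomial.

The constant $\alpha$ comes from the PCP theorem, and we do not optimize it. It cannot be arbitrary, since the optimal cost can be approximated within any factor above $3+\ln2$ in polynomial time [4]. Our second result says that, when $T$ is unrestricted, approximating the optimum is the only way to match the method.

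▶ **Theorem 2.** *Let $\alpha\ge1$ and $\varepsilon>0$. If a polynomial-time algorithm $\alpha$-matches the k-means method on all inputs, then the Euclidean k-means problem has a polynomial-time $(\alpha+\varepsilon)$-approximation algorithm. In both problems, $k$ and $d$ are part of the input.*

In these two theorems, as in [23], the reduction chooses the initial centers. For weighted points, we can leave that choice to k-means++ [8].

▶ **Theorem 3.** *There is a constant $\alpha>1$ such that, given points with weights written in binary, an integer $k$ and a number $\Lambda$, it is NP-hard to distinguish between the following cases:*

- *k-means++ followed by the k-means method reaches cost at most $\Lambda$ with probability at least $0.9$;*
- *every set of $k$ centers has cost greater than $\alpha\Lambda$.*

So unless P = NP, no polynomial-time algorithm always comes within a factor $\alpha$ of the median cost of this combination.

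Known lower bounds for the k-means *problem* [9, 10, 16, 17] compare an algorithm with the optimum. They do not show that the method finds the good clustering in their hard instances. Lower bounds for batch nearest-neighbor search [3] apply to one exact assignment step. They give no factor of $T$, and they do not constrain an algorithm that clusters by other means.

## 2 Preliminaries

The *cost* of a partition is the sum of squared distances from the points to the means of their parts. Moving each of $n$ points by at most $\zeta$ changes the square root of the cost, of a partition or of a set of centers, by at most $\zeta\sqrt n$. Ties may be broken arbitrarily, and a center with no points stays where it is.

The randomized Strong Exponential Time Hypothesis (SETH, after [15]) says that for every $\delta>0$ there is a clause width for which satisfiability of $N$-variable CNF formulas has no bounded-error $O(2^{(1-\delta)N})$-time algorithm. We use two standard tools.

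- *Isolation* [24]. Add $j$ random affine equations over $\mathbb F_2$ to a satisfiable $N$-variable formula, with $j$ uniform in $\{1,\dots,N+1\}$. With probability $\Omega(1/N)$, exactly one solution remains.
- *Projection* [1]. Fix $V\ge 2$ vectors and $0<\gamma<1$. With probability at least $0.9$, a suitably scaled random sign matrix with $O(\gamma^{-2}\log V)$ rows preserves all their squared norms within a factor $1\pm\gamma/3$.

Our starting point is the reduction from vertex cover of Awasthi et al. [9] and Lee et al. [17]. We include the short argument because we need to keep track of witnesses and of surplus centers.

▶ **Lemma 4.** *For some constant $0<\eta\le1$, a CNF formula $\varphi$ can be mapped in polynomial time to a set $\mathcal P$ of $m$ zero-one vectors of squared norm $2$ and an integer $k_0\le2m/3$ with the following properties. A satisfying assignment yields, in polynomial time, a partition of $\mathcal P$ into $k_0$ parts of cost $m-k_0$. If $\varphi$ is unsatisfiable, then every partition into at most $j$ parts costs at least $m-k_0+\frac{\eta m}3-\frac43(j-k_0)$.*

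**Proof.** The PCP theorem and the reduction to bounded-degree vertex cover [5, 22] give a graph with $m/3$ edges and a number $k'\le m/3$. A satisfying assignment efficiently yields a cover of size $k'$, and if there is none, every cover has size at least $k'+\eta m$. Subdivide each edge twice. The new graph is triangle-free and has $m$ edges, and the same statements hold with $k_0=k'+m/3$. Let $\mathcal P$ consist of the incidence vectors of its edges.

For a part $F$, let $D_e$ count the edges of $F$ disjoint from $e\in F$, and let $\bar D$ be the average of these counts. Expanding the squares shows that $F$ costs $|F|-1+\bar D$. A cover of size $k_0$ gives a partition into $k_0$ nonempty stars, which costs $m-k_0$.

If $F$ is not a star, then triangle-freeness allows at most one edge with $D_e=0$, so $\bar D\ge1/2$. An edge minimizing $D_e$ shows that $F$ has a cover of size at most $2+\bar D\le1+3\bar D$. A star also has a cover of size $1+3\bar D$. Hence, in the unsatisfiable case, a partition into $j$ parts has $j+3\sum\bar D\ge k_0+\eta m$. This gives the stated bound, which is decreasing in $j$. ◀

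A partition into $k_0$ parts is *strict* if no part is empty and every point is strictly closer to its own mean than to every other mean.

▶ **Lemma 5.** *Let $\mathcal P$ be a multiset of integer points, at least $k_0$ of them distinct. A partition into at most $k_0$ parts can be made strict without increasing its cost, in time polynomial in $|\mathcal P|$, the dimension, and the magnitude of the coordinates.*

**Proof.** Repeat the following while the partition is not strict. Merge any parts with equal means. If a part $B$ is empty, choose a point $p$ that differs from the mean $c_A$ of its part $A$. Otherwise choose $p\in A$ and $B\ne A$ with $\|p-c_B\|\le\|p-c_A\|$; again $p\ne c_A$. Moving $p$ to $B$ lowers the cost by
$$\tfrac{|A|}{|A|-1}\|p-c_A\|^2-\tfrac{|B|}{|B|+1}\|p-c_B\|^2\ \ge\ |\mathcal P|^{-3},$$
where the second term is zero if $B$ is empty. ◀

## 3 Reduction Sketch

This section outlines the proof of Theorem 1. We make the method search for a satisfying assignment of a formula, and then use that assignment to cluster the point set $\mathcal P$ of Lemma 4. Any algorithm that matches the method must also cluster $\mathcal P$ well, which certifies that the formula is satisfiable.

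### Encoding a Network

A gate is a center, and a wire is a point that is nearly tied between two centers. The wire carries a one when the second center owns it. Gaining a point nudges a center, which can tip the ties on its other wires. Scales shrink along wires, so influence flows mainly in one direction. A binary counter drives the rest of the network.

Computing by stealing points and resetting gadgets goes back to [7, 23]. Driving a symmetric threshold network by a counter with larger weights is an idea of Orponen [21]. We additionally need the number of centers and the number of iterations to be nearly linear in the size and running time of the network.

### Using Every Distance Computation

As in Williams's split-and-list reduction [26], we divide the variables into blocks $x,y,z$. Values of $x$ become points, values of $y$ become centers, and the counter runs through the values of $z$. Center $y$ steals point $x$ exactly when $(x,y,z)$ satisfies the formula. In this way $T$ iterations test about $nkT$ assignments.

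### Turning the Answer into a Clustering

The network uses far more centers than $\mathcal P$ does. A competing algorithm could ignore the network and spend those centers on $\mathcal P$.

To prevent this, we give every network center a distant pile of points of its own. During the computation, the pull of this pile is exactly cancelled by other distant points, which we call baits. When a solution is found, the baits are stolen, and all these centers jump to their piles at once. A competitor must serve each pile too, so it has no centers to spare.

## 4 Formal Reduction Proof

We prove one reduction that implies both Theorems 1 and 2. The changes needed for Theorem 3 are in Appendix A.

A *search task* consists of the following.

- A predicate $\Phi(x,y,z)=\bigwedge_c\big(F_c(x)\vee G_c(y,z)\big)$ on bit strings of lengths $N_x\ge1$, $N_y\ge0$ and $N_z\ge1$. The $F_c$ and $G_c$ are circuits of fan-in two, and each $G_c$ has depth at most $\Delta$, where $\Delta\ge1$.
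- A multiset $\mathcal P$ of integer points and an integer $k_0\le|\mathcal P|$.
- A circuit $\Psi$ that maps each solution of $\Phi$ to a strict partition of $\mathcal P$ into $k_0$ parts.

Let $N=N_x+N_y+N_z$. Let $\ell$ be a sufficiently large integer that bounds $N$, the total size of the circuits, $|\mathcal P|$, the dimension of $\mathcal P$, and the magnitude of its coordinates. The task is *valid* if $\Phi$ has a solution and no two solutions have the same $z$.

▶ **Proposition 6.** *A randomized algorithm running in time $(2^{N_x}+2^{N_y})\operatorname{poly}(\ell)$ turns a search task into an input $(\mathcal X,\mathcal C)$ with distinct points, $k\le2^{N_y}\operatorname{poly}(\ell)$, $d\le\operatorname{poly}(\ell)$, and integer coordinates of $O(N+\Delta\log\ell)$ bits. If the task is valid, then with probability at least $0.9$ both of the following hold.*

1. *The k-means method stops within $O(2^{N_z})+\operatorname{poly}(\ell)$ iterations.*
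2. *Let $1\le\alpha\le\ell$. Any $k$ centers of cost at most $\alpha$ times the method's final cost yield, after $k|\mathcal P|$ distance computations, a partition of $\mathcal P$ into at most $k_0$ parts. Its cost is at most $\alpha\operatorname{cost}(\Psi(\omega))+1/\ell$ for some solution $\omega$.*

*Both statements survive changing every coordinate by at most $1$. If $N_x+N_y=1$, no randomness is needed.*

### Items and Bins

We first describe a linear process that the method can imitate. It has *items* and *bins*, and each bin is either *ordinary* or a *store*. Every item $q$ and bin $g$ has a *size* $s_q,s_g\ge1$. Given a parameter $Q\ge2$, we call $q$ and $g$ *comparable* if their sizes are within a factor $Q$.

Item $q$ has a vector $\mathbf v_q$ with $\|\mathbf v_q\|\le Qs_q$, and *biases* $\beta(q,g)$ with $|\beta(q,g)|\le Qs_q^2$. Its bias is nonzero for at most two bins, both comparable to it. A *state* puts each item in a comparable bin. In a given state, the *score* of $q$ at $g$ is
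$$\sigma(q,g)=\begin{cases}\beta(q,g)+\sum_{q'\in g}\langle\mathbf v_q,\mathbf v_{q'}\rangle&\text{if $g$ is ordinary,}\\ \beta(q,g)&\text{if $g$ is a store.}\end{cases}$$
The sum includes $q$ itself if $q\in g$. We say that $q$ *prefers* $g$ to $g'$ if $g$ is comparable to $q$ and $\sigma(q,g)\ge\sigma(q,g')+s_q^2/Q$. A bin is *light* if it is a store or holds at most $Q$ items.

Fix a small $\mu$ with $1/\mu$ an integer, and let $M=\mu^{-3}$ and $\gamma=\mu^5$. Add a new unit coordinate vector $\mathbf e_g$ for each bin, and define
$$\mathbf x_q=\mathbf v_q+\mu\sum_g\frac{\beta(q,g)}{s_g}\mathbf e_g,\qquad\mathbf a_g=\mu^2s_g\mathbf e_g.$$
Item $q$ becomes the point $\mathbf x_q$. Bin $g$ receives $M_g$ *anchor* points at $\mathbf a_g$. We take $M_g=M$ for an ordinary bin, and $\mu^{-4}$ times the total number of items for a store. Given a state, let $\mathbf c_g$ be the mean of the anchors and items of $g$.

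▶ **Lemma 7.** *There is an absolute constant $C_0$ such that the following holds for $\mu\le Q^{-C_0}$. Let $g\ne g'$ be light bins in some state. If $\mathbf x$ is an anchor of $g$, or the point of an item that prefers $g$ to $g'$, then*
$$\|\mathbf x-\mathbf c_{g'}\|^2\ge(1+\gamma)\|\mathbf x-\mathbf c_g\|^2+\gamma.\tag{1}$$

**Proof.** Let $O^*$ hide factors $Q^{O(1)}$. Every item has $\|\mathbf x_q\|=O^*(s_q)$. For a light bin $h$, write $\mathbf c_h=\theta_h(\mathbf a_h+\mathbf d_h)$, where $\mathbf d_h=M_h^{-1}\sum_{q\in h}\mathbf x_q$ and $1-Q\mu^3\le\theta_h\le1$. Then $\|\mathbf d_h\|$ is $O^*(\mu^3s_h)$ for an ordinary bin and $O^*(\mu^4s_h)$ for a store. In particular, $\|\mathbf c_h-\mathbf a_h\|=O^*(\mu^3s_h)\le\mu^2s_h/2$.

An anchor of $g$ is therefore within $O^*(\mu^3s_g)$ of $\mathbf c_g$. Its distance from $\mathbf c_{g'}$ is at least $\mu^2\max(s_g,s_{g'})-\mu^2s_{g'}/2\ge\mu^2s_g/2$. This proves (1) for anchors.

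For an item $q$, let $\Gamma(h)=\langle\mathbf x_q,\mathbf c_h\rangle-\|\mathbf c_h\|^2/2$. We claim that every light bin, of whatever size, satisfies
$$\Gamma(h)\le\mu^3\theta_h\sigma(q,h)+O^*(\mu^4s_q^2).\tag{2}$$
First, $\langle\mathbf x_q,\mathbf a_h\rangle=\mu^3\beta(q,h)$. Also $\langle\mathbf x_q,\mathbf x_{q'}\rangle=\langle\mathbf v_q,\mathbf v_{q'}\rangle\pm O^*(\mu^2s_q^2)$, because the error vanishes unless some bin is comparable to both items. This gives (2) for ordinary bins. For a store, the remaining terms total at most $O^*(\mu^4s_qs_h)-\mu^4s_h^2/8$. The maximum of this expression over $s_h$ is $O^*(\mu^4s_q^2)$, which gives (2) again.

Since $g$ is light and comparable to $q$, we have $|\sigma(q,g)|=O^*(s_q^2)$ and $\Gamma(g)=\mu^3\sigma(q,g)\pm O^*(\mu^4s_q^2)$. Substituting $\sigma(q,g')\le\sigma(q,g)-s_q^2/Q$ into (2) gives
$$\|\mathbf x_q-\mathbf c_{g'}\|^2-\|\mathbf x_q-\mathbf c_g\|^2=2\big(\Gamma(g)-\Gamma(g')\big)\ge\mu^3s_q^2/Q.$$
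As $\|\mathbf x_q-\mathbf c_g\|^2=O^*(s_q^2)$, inequality (1) follows. ◀

### Encoding a Network

A *network* is a directed graph of out-degree at most three, with no loops or 2-cycles. Each node $v$ has an integer *level* and a Boolean value $v(t)$ at each time $t\ge0$. After shifting the levels so that the lowest is zero, we set $s_v=100^{\text{level}(v)}$. There are three kinds of nodes.

- A **gate** has at most two in-neighbors, all on higher levels. Its value at time $t+1$ is an AND or an OR of their possibly negated values at time $t$. A *copy* is a gate that repeats its single input.
- A **latch** $v$ has a *trigger* in-neighbor $u$ on any level, and may have an *enabler* $u'$ on a higher level. Its only out-neighbor is a copy $w$, which must itself have an out-neighbor. It obeys
$$v(t+1)=u'(t)\wedge\big(u(t)\vee v(t)\vee w(t)\big),$$
where a missing enabler counts as $1$.
- A **reader** belongs to a *table*. A table has $m$ columns and a list of *rows*, each a subset of $[m]$ with at least two elements. Its readers have a common size $s$. A reader has one in-arc per column, from a gate of out-degree one and size at least $1000ms$. It has at most one out-neighbor, which is a copy. A row *matches* a reader at time $t$ if the reader's inputs in all columns of the row are $1$. The reader's value is $0$ at times $0$ and $1$. At time $t+2$ it is $1$ exactly when some row matched it at time $t$.

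We turn every node into an ordinary bin, and add one store per table. An arc $(v,w)$ becomes an item of size $s_v$, called a *wire*. A row becomes an item called a *probe*. A table's store and probes have the same size as its readers.

No row will ever match two readers at once. In *state $t$*, wire $(v,w)$ is in bin $w$ if $v(t)=1$, and otherwise in bin $v$. A probe is in the reader that it matched at time $t-1$, and in its store if there is none or if $t=0$. A reader holding more than one probe is *crowded*. No other bin is crowded.

▶ **Lemma 8.** *Suppose that tables have $\operatorname{poly}(\ell)$ columns and that levels change by $O(\log\ell)$ along arcs. There are vectors, biases and a parameter $\ell\le Q\le\operatorname{poly}(\ell)$, with $Q$ independent of the number of rows, such that the following holds in each state $t$.*

1. *Every uncrowded bin is light.*
2. *If the bin that holds an item in state $t+1$ is currently uncrowded, then the item prefers it to all other uncrowded bins.*
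3. *A wire into a crowded reader prefers its tail to all other uncrowded bins.*

**Proof.** Let $v$ be a gate or latch. For each in-wire $(u,v)$ and each out-wire of $v$, create a coordinate used by only these two items. If $u$ is a trigger, their entries are $r$ and $-r$, where $r=\min(s_u,s_v)$. Otherwise their entries are $100s_v$ and $-s_v$, with the latter sign reversed for a negated input. Let $J_{uv}$ be minus the product of the two entries.

For each table, create one coordinate per column and one output coordinate. A wire entering column $c$ of a reader has entry $\chi=1000ms$ in coordinate $c$. A wire leaving a reader has entry $-s$ in the output coordinate. The probe of row $S$ has entry $100s$ in the output coordinate and in each column of $S$.

*Probes.* Let $U=100s\chi$. The only bias of probe $S$ is $(|S|-\frac12)U$, at its store. At an uncrowded reader of its table, its score is $U$ times the number of columns of $S$ carrying a $1$, up to an error of $10^4(m+1)s^2+100s^2\le U/4$. At a gate feeding the table its score is at most $U$, and at all remaining bins it is at most $0$. Since $|S|\ge2$, the intended bin wins by at least $U/4$.

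*Wires.* Wire $q=(v,w)$ has at most five nonzero entries, each of magnitude at most $s_v$. If neither endpoint is crowded, then
$$\sigma(q,w)-\sigma(q,v)=b_q+\sum_{u\to v}J_{uv}\,u(t)+2\|\mathbf v_q\|^2\,v(t)+R_q(t).\tag{3}$$
Here $b_q$ is a constant that we can choose through the biases. The term $R_q(t)$ is $J_{vw}w(t)$ times the out-degree of $w$ or, if $w$ is a reader, the contribution of its probe. If $v$ is a reader, the sum is replaced by $100s_v^2$ times the number of probes in $v$. The last two terms of (3) have total magnitude at most $13s_v^2$.

For a gate or reader, the sum is an integer multiple of $100s_v^2$, and $v(t+1)$ is a threshold function of it. A suitable odd multiple of $50s_v^2$ as $b_q$ gives (3) the correct sign and magnitude at least $37s_v^2$.

For a latch with trigger $u$, let $r=\min(s_u,s_v,s_w)$. Take $b_q=-r^2/2$, and subtract a further $100s_v^2$ if there is an enabler. If the enabler is off, (3) is at most $-86s_v^2$. Otherwise (3) equals $-r^2/2$ plus a term of at least $r^2$ for each of $u(t),v(t),w(t)$ that equals $1$. This is the latch rule.

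In every uncrowded bin, the inner products contribute $O(s_v^2)$ in magnitude to the score of $q$. Adding a large constant multiple of $s_v^2$ to both biases therefore makes each uncrowded endpoint beat every uncrowded bin that is not an endpoint.

All size ratios and relative margins above are within factors $\operatorname{poly}(\ell)$, and an uncrowded ordinary bin holds $\operatorname{poly}(\ell)$ items. So a large enough $Q=\operatorname{poly}(\ell)$ works. ◀

### Clock Gadget

Clock $i$ has an input gate $I_i$ on level $8i$ and an output gate $O_i$ on level $8i-2$. Clock $0$ is a chain of two copies of $I_0$. Clock $i\ge1$ contains clock $i-1$ and the nodes in Table 1. Every node other than the outermost input starts at $0$. Let $z_i$ be the node $A^1$ of clock $i$, and let $D_i=14\cdot2^i-12$.

| Node | Definition | Level | Times with value 1 |
|---|---|---|---|
| $A$ | latch, trigger $O_{i-1}$, enabler $I_i$ | $8i-1$ | $[a+1,e+1)$ |
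| $A^j$, $1\le j\le5$ | chain of copies of $A$ | $8i-1-j$ | $[a+1+j,e+1+j)$ |
| $P$ | $A^1\wedge\neg A^5$ | $8i-7$ | $[a+3,a+7)$ |
| $I_{i-1}$ | $I_i\wedge\neg P$ | $8i-8$ | $[s+1,a+4)$, $[a+8,e+1)$ |
| $O_{i-1}$ | output of clock $i-1$ | $8i-10$ | $[a,a+6)$, $[b,e+3)$ |
| $C$ | $A^5\wedge O_{i-1}$ | $8i-11$ | $[b+1,e+4)$ |
| $B$ | latch, trigger $C$, enabler $I_i$ | $8i-1$ | $[b+2,e+1)$ |
| $O_i$ | copy of $B$ | $8i-2$ | $[b+3,e+2)$ |

**Table 1** Clock $i$ and its response when $I_i=1$ on $[s,e)$. Here $a=s+1+D_{i-1}$ and $b=a+8+D_{i-1}$.

▶ **Lemma 9.** *Suppose $I_i$ is $1$ exactly on a union of possibly infinite intervals $[s,e)$, each of length at least $D_i$, separated by gaps of length at least $4$. Then $O_i$ is $1$ exactly on the intervals $[s+D_i,e+2)$. Moreover, $(z_1,\dots,z_i)$ takes every value in $\{0,1\}^i$ during each window $[s,s+D_i]$.*

**Proof.** This is clear for $i=0$. For $i\ge1$, the dynamics are deterministic, so it is enough to check that the signals in Table 1 obey the update rules.

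The intervals listed for $I_{i-1}$ satisfy the hypothesis for $i-1$, so the row for $O_{i-1}$ follows by induction. Each other row follows from its definition. Consecutive input intervals do not interact. Indeed, both latches, their copies and their triggers are off from time $e+4$, and $A^5$ is off from time $e+6$, before $O_{i-1}$ next rises. Finally, $b+3-s=2D_{i-1}+12=D_i$.

The lower bits take all values during $[s+1,a]$, when $z_i=0$, and again during $[a+8,b]$, when $z_i=1$. ◀

We use clock $N_z$, with a constant-one gate as its input and a dummy copy attached to its output. Each $z_i$ passes through a chain of $8N_z$ copies, dropping one or two levels per step, so that all chains end on level $-8N_z$. The ends of the chains display every string $z$ within $O(2^{N_z})$ steps.

### Search Gadget

We use circuits that are layered and have fan-in and fan-out at most two. Trees and chains of copies put a circuit of size $\operatorname{poly}(\ell)$ into this form, with a polynomial increase in size and a factor $O(\log\ell)$ in depth. Unless stated otherwise, each layer lies one level below the preceding one.

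Let $\Phi_0=\Phi$, and let $\Phi_1,\dots,\Phi_{2N}$ be the conjunctions of $\Phi$ with each of the $2N$ literals. These predicates have the same form as $\Phi$. Add to each of them two constraints with $F_c=0$ and $G_c=1$.

Build a table for each $\Phi_j$. It has a column for each constraint, a row $\{c:F_c(x)=0\}$ for each $x$, and a reader for each $y$. Trees of copies distribute $z$ to circuits that compute $G_c(y,z)$ and feed column $c$ of reader $y$. Thus row $x$ matches reader $y$ exactly when $\Phi_j(x,y,z)$ holds. A tree of OR gates combines the copies of the readers into a node $E_j$.

We give all these paths the same length, and put all these readers on one level, $O(\log\ell)$ levels below their inputs. Nodes between the clock and the readers start with the values they compute on $z=0$. The readers and all later nodes start at $0$.

For a valid task, each table has at most one match at a time. At each time, either all the $E_j$ are zero, or $E_0=1$ and $E_1,\dots,E_{2N}$ mark the true literals of one solution. The second case occurs within $O(2^{N_z})+\operatorname{poly}(\ell)$ steps.

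To keep only the first solution $\omega$, add a latch $H$ on the level of $E_0$, with trigger $E_0$ and no enabler. Then $H(t)=1$ exactly when $E_0$ was $1$ before time $t$. Using copies to equalize delays, compute $E_j(t)\wedge\neg H(t)$ for each $j\ge1$. These gates are all zero except at a single time, when they mark the literals of $\omega$.

### Output Gadget

Let $\rho=2\ell$. The *outer space* is the space of $\mathcal P$ together with new unit coordinate vectors $\mathbf f_0,\dots,\mathbf f_{2\rho+1}$. For a large $Z$, let $\mathcal P^+$ consist of

- the points $p+Z\mathbf f_0$ for $p\in\mathcal P$;
- the *baits* $Z\mathbf f_1,\dots,Z\mathbf f_{2\rho}$ and $\pm Z\mathbf f_{2\rho+1}$;
- one *counterweight*, chosen so that $\mathcal P^+$ sums to zero.

Extend $\Psi(\omega)$ to $\mathcal P^+$ by making each of the $2\rho+3$ new points a singleton. We call the means of the resulting parts *targets*.

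The *output table* has one reader per part and two columns per point of $\mathcal P^+$. Each point also has $W$ identical rows, consisting of its two columns. Both of its columns at reader $j$ receive the bit that says whether the point belongs to part $j$.

Since all literals are available, these bits can be computed by a monotone layered circuit without constants. We put all gates of this circuit, including its inputs, on one level. After each gate we insert a latch without enabler two levels higher, followed by its copy one level higher. Each layer stays at zero until it takes its correct values, all at the same time. Hence there is a time $t_0=O(2^{N_z})+\operatorname{poly}(\ell)$ with the following property. All inputs of the output table are zero before $t_0$, and at $t_0$ each row matches precisely the reader of its part.

This completes the network. It has $2^{N_y}\operatorname{poly}(\ell)$ nodes, spans $O(N+\Delta\log\ell)$ levels, and satisfies the hypotheses of Lemma 8. Take $Q$ from that lemma, and set, in this order,
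$$\mu^{-1}=2(\rho+1)\lceil Q^{C_0}\rceil,\qquad M=\mu^{-3},\qquad Z=10^3\ell^{12}M,\qquad W=80\ell^7MZ.$$
All of these are $\operatorname{poly}(\ell)$.

The coordinates from Lemma 7 form the *inner part* of each point. We append the *outer part* given in Table 2. There, the sets $S_g$ are distinct $\rho$-element subsets of $[2\rho]$. At least $2^{2\ell}$ such subsets exist, which is enough.

| Points | Outer part |
|---|---|
| The $W$ probes of a point of $\mathcal P^+$ | That point |
| All other items, and the anchors of the output store | $0$ |
| The anchors of an output reader | Half at $Z\mathbf f_{2\rho+1}$, half at $-Z\mathbf f_{2\rho+1}$ |
| The anchors of any other bin $g$ | $\rho+1$ equal groups: one at $Z\mathbf f_i$ for each $i\in S_g$, and one at $\mathbf o_g=-Z\sum_{i\in S_g}\mathbf f_i$ |

**Table 2** Outer parts of the points.

There is one center per bin, placed initially at the bin's mean in state $0$. The origin, the baits, the counterweight and the points $\mathbf o_g$ are called *sites*. There are exactly $k-k_0$ sites. Each is at distance at least $Z$ from every other site and from the convex hull of $\mathcal P+Z\mathbf f_0$.

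▶ **Lemma 10.** *For a valid task, the method stops within $t_0+4$ iterations. It ends with one cluster per site, and $k_0$ further clusters that partition the probes of $\mathcal P$ according to $\Psi(\omega)$. In every iteration, each point's nearest center beats each other center in one of two ways:*

*(I) the two centers have outer part zero, and the inner parts satisfy (1); or*

*(II) the squared outer distance to the nearest center is smaller by at least $\gamma$.*

*Here we assume that all inner parts are scaled down by a common factor, enough that they cannot overturn a comparison of type (II). Condition (I) refers to the unscaled inner parts.*

**Proof.** *Iterations $1$ to $t_0+1$.* The outer parts of each bin's anchors sum to zero. So do those of the output probes, which are all in the output store up to state $t_0$. All centers therefore have outer part zero, and no reader is crowded. By Lemmas 7 and 8, iteration $t$ produces state $t$ through comparisons of type (I).

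*Iteration $t_0+2$.* An output reader now holds at least $W$ probes whose outer parts average to its target. It also holds at most $2M$ other points, whose outer parts sum to zero. Targets have norm at most $2\ell Z$. So its center has outer part within $4\ell MZ/W=\ell^{-6}/20$ of its target. All other centers still have outer part zero.

Since $\Psi(\omega)$ is a strict partition of at most $\ell$ integer points, each point is closer to its own mean than to any other by at least $\ell^{-4}$ in squared distance. These distances are at most $2\ell^2$, so the errors in the centers consume at most half of this margin. Hence the probes of $\mathcal P$ stay with their readers. Every point at a bait or at the counterweight goes to the reader with that target. These comparisons are of type (II).

The remaining points have outer part $0$ or $\mathbf o_g$. For each of them, every target is farther away than the origin by at least $Z^2$ in squared distance. For $\mathbf o_g$ and the counterweight, this holds because they differ by at least $Z$ in direction $\mathbf f_0$ and in the $\rho$ directions of $[2\rho]\setminus S_g$. In all other cases the target has norm at least $Z$ and nonpositive inner product with the point.

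These points therefore reject the output readers by type (II), and choose among the other centers by type (I). By Lemmas 7 and 8, the anchors among them stay with their own bins. Each wire goes to an endpoint, and each search reader receives at most one probe.

*The last two iterations.* Let $g$ be a bin outside the output table. It now holds $M_g/(\rho+1)$ points with outer part $\mathbf o_g$, and at most $Q\mu^3M_g$ points with outer part $0$. The outer part of its center is thus within $Z/10$ of $\mathbf o_g$. In the outer space, the output readers are exactly at their targets and the output store is at the origin. The next iteration produces the stated partition, and the one after repeats it. All these comparisons are of type (II). ◀

### Reducing the Dimension and Decoding

**Proof of Proposition 6.** The construction has $n\le(2^{N_x}+2^{N_y})\operatorname{poly}(\ell)$ points, each with $\operatorname{poly}(\ell)$ nonzero coordinates. Write $B=N+\Delta\log\ell$.

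Over the whole run there are $2^{O(\ell)}$ differences between the inner part of a point and the inner part of a center. Project the inner parts to $O(\gamma^{-2}\ell)$ dimensions. With probability at least $0.9$, the squared norms of all these differences are preserved within $1\pm\gamma/3$. Projection commutes with taking means, so each comparison of type (I) keeps an additive margin of $\gamma/2$. If $N_x+N_y=1$, the dimension is already $\operatorname{poly}(\ell)$ and we skip this step.

Let $\nu=\ell^{-4}/8$. Multiply the inner parts by a factor $\xi\ge2^{-O(B)}$, small enough that their squared diameter is at most $\gamma/2$ and their norms are at most $\nu/(2\sqrt n)$. Every comparison now has margin at least $\xi^2\gamma/2$.

If all points and initial centers move by at most $\zeta$, then so does the mean of every cluster. Since the diameter is $\operatorname{poly}(\ell)$, there is a $\zeta$ with $2^{-O(B)}\le\zeta\le\nu/(2\sqrt n)$ for which the sequence of partitions cannot change. Round to a grid of spacing about $\zeta/(4nd)$, sending the points to distinct grid positions, and rescale to integers. This uses at most half the allowance $\zeta$. The other half covers a further change of $1$ in each coordinate. This proves the size bounds and statement 1.

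For statement 2 we use the units before rescaling. Let $\mathcal X^\circ$ be the multiset obtained by giving every point inner part zero and its exact outer part. For any centers or partition, the square roots of the costs on $\mathcal X$ and $\mathcal X^\circ$ differ by at most $\nu$.

Let $\Theta=\operatorname{cost}(\Psi(\omega))$, which is at most $\ell^4$. The method's final partition costs exactly $W\Theta$ on $\mathcal X^\circ$. So the given centers have cost on $\mathcal X^\circ$ at most
$$\Big(\sqrt\alpha\big(\sqrt{W\Theta}+\nu\big)+\nu\Big)^2\le W(\alpha\Theta+1/\ell)\le2\ell^5W<Z^2/4.$$
Every point of $\mathcal X^\circ$ is therefore at distance less than $Z/2$ from its nearest center. The sites use $k-k_0$ distinct centers, and none of these serves $\mathcal P+Z\mathbf f_0$. Assigning the points of $\mathcal P+Z\mathbf f_0$ to their nearest centers thus uses at most $k_0$ centers. Each of these points occurs $W$ times, so the resulting partition costs at most $\alpha\Theta+1/\ell$. ◀

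### Completing the Proofs

**Proof of Theorem 1.** Let $\alpha=1+\eta/4$, with $\eta$ from Lemma 4. Given a CNF formula $\varphi$ of constant width on $N$ variables, compute $\mathcal P$ and $k_0$. Split the variables into blocks $x,y,z$ in the proportions $1:\kappa:\tau$, and add random isolating equations.

A clause already has the form $F(x)\vee G(y,z)$. An equation has the form $F(x)=G(y,z)$ for parities $F$ and $G$, and is equivalent to $(F\vee\neg G)\wedge(\neg F\vee G)$. Let $\Psi$ apply the witness map of Lemma 4 and then Lemma 5. We obtain a search task with $\ell=\operatorname{poly}(N)$ and $\Delta=O(\log N)$. If $\varphi$ is satisfiable, the task is valid with probability $\Omega(1/N)$.

Let $n=2^{N/(1+\kappa+\tau)}N^{C'}$ for a large constant $C'$. When the task is valid and the projection succeeds, Proposition 6 gives an input that meets all conditions of the theorem for some $C$. Run the supposed algorithm for its allotted time and decode its output. Accept if the result is a partition into at most $k_0$ parts of cost less than $m-k_0+\eta m/3$.

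By Lemma 4, an unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability $\Omega(1/N)$, because $\alpha(m-k_0)+1/\ell$ is below the threshold for large $\ell$. So $O(N)$ repetitions decide satisfiability in time
$$(n^{1+\kappa+\tau-\varepsilon}+n)\operatorname{poly}(N)=O(2^{(1-\delta)N}).$$
Here $\delta>0$ depends only on $\kappa,\tau,\varepsilon$. Choosing the clause width that SETH provides for $\delta$, and then $C$, gives a contradiction. ◀

Gaussian noise of standard deviation $1/n$ changes every coordinate by less than $1$ with high probability. By Proposition 6, the proof therefore survives such noise, whose magnitude relative to the diameter of the input is $n^{-O(1)}$.

**Proof of Theorem 2.** We are given $n_0$ points to split into $k_0$ parts. We may assume that more than $k_0$ of them are distinct and that $\varepsilon$ is small.

We first make the coordinates small. Farthest-first traversal finds $k_0+1$ points at pairwise distance at least $r$, such that all points lie within $r$ of the first $k_0$. Hence $r^2/2\le\mathrm{OPT}\le n_0r^2$. Join points at distance at most $10\alpha n_0r$. A partition of cost at most $2\alpha\,\mathrm{OPT}$ has no part that meets two components. We may therefore translate the components to lie within $\operatorname{poly}(n_0)r$ of the origin, keeping them more than $10\alpha n_0r$ apart.

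Rounding to a grid of spacing about $\varepsilon r/(n_0d)$ now changes the cost of each partition by a factor $1\pm O(\varepsilon)$. After rescaling, we have a multiset $\mathcal P$ with polynomially bounded integer coordinates and $\mathrm{OPT}\ge1/2$.

For a threshold $\Theta$, define a search task with $N_x=1$ and $N_y=0$. Its predicate says that $x=0$ and that $z$ encodes a strict partition of $\mathcal P$ of cost at most $\Theta$. The circuit $\Psi$ outputs that partition. By Lemma 5, the task is valid whenever $\Theta\ge\mathrm{OPT}$.

Apply Proposition 6 and the matching algorithm to each $\Theta=(1+\varepsilon)^i/2$, up to a polynomial bound on $\mathrm{OPT}$. Return the cheapest decoded partition with at most $k_0$ parts. It costs at most $\alpha(1+\varepsilon)\mathrm{OPT}+1/\ell$. Taking $\ell\ge1/\varepsilon$ and rescaling $\varepsilon$ finishes the proof. ◀

## 5 Conclusions

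Under randomized SETH, no algorithm is polynomially faster than the direct implementation of the k-means method while staying within a certain constant factor of its cost, over all inputs and initial centers in the ranges of Theorem 1. This is a worst-case statement, and it leaves three natural questions.

1. Theorem 3 uses exponentially large weights and only rules out polynomial time. Does the tight bound of Theorem 1 hold under k-means++ seeding, even with weights?
2. Our instances tolerate only very small noise. How much noise is needed before the method can be matched in time $(nkT)^{1-\varepsilon}$?
3. In fixed dimension, geometric data structures speed up the assignment step. What is the right exponent for computing the method's output there?

## A The Reduction for k-means++

This appendix proves Theorem 3. On weighted points, k-means++ draws its first seed in proportion to weight. It draws each later seed in proportion to weight times squared distance to the nearest earlier seed.

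We force seeds onto the network by making its anchors heavy. The output readers must be free to move, so they cannot be seeded in this way. We instead provide many candidate readers, called *slots*, and let the network sense which of them received a seed.

### The Network

Apply Lemma 4 to a formula $\varphi$. We may assume that $m$ is large, by taking disjoint copies of the graph. Set
$$k_1=k_0+\lfloor\eta m/10\rfloor,\qquad K=\lceil2000/\eta\rceil,\qquad R=m^2,\qquad J=Km^6,\qquad h=\tfrac{2m}{m^2+1}.$$

Build the network of Section 4 with $N_x=1$ and $N_y=0$, with the following changes. The output table has $J$ readers, the slots, and two columns per point of $\mathcal P$. The string $z$ consists of an assignment to $\varphi$, supplied by the clock, and $J$ *sensor* bits. Sensor $j$ is a gate without inputs, of out-degree one, on the level where the clock's chains end. We will arrange geometrically that it is $0$ at time $0$, and afterwards is $0$ exactly when slot $j$ is *occupied* by a seed.

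The predicate says that $x=0$, that the assignment satisfies $\varphi$, and that between $k_0$ and $k_1$ sensors are $0$. It rejects the initial sensor values, since $J>k_1$. The output circuit gives the $k_0$ parts from Lemma 4 to the first $k_0$ occupied slots.

Take vectors, scores and $Q$ from Lemma 8. Delete the output store and its probes, which does not affect the other items up to time $t_0$. Delete the bin of each sensor $j$, and let slot $j$ serve as the tail of its wire. Every remaining item has two *admissible* bins: the endpoints of a wire, or the store and the single reader of a probe's table.

### The Points

We replace the embedding of Lemma 7. Each slot has a *home* $\mathbf a_j=\sqrt{1-h^2}\,\mathbf e_j+h\mathbf f$, where $\mathbf f$ is a new coordinate vector. Every other bin has home $\mathbf a_g=\mathbf e_g$. One additional bin, the *dump*, has its home at the origin.

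Let $L=3Q$. Choose $\delta>0$ so that $\delta L\|\mathbf v_q\|\le1$ for all items. Then choose a small weight $w$, and finally a large weight $M$, and put $\epsilon=w/M$. The constants in error terms involving $w$ or $M$ may depend on the earlier choices, and are at most exponential in $\operatorname{poly}(m)$. So polynomially many bits suffice throughout. The points are as follows.

- Each home carries one anchor. Its weight is $1$ for a slot, $M^2$ for a store or the dump, and $M$ otherwise. We call all anchors other than those of slots *heavy*.
- An item $q$ other than a sensor wire is placed at $\mathbf x_q=L\mathbf v_q+\sum_g(1+\epsilon L^2\sigma_0(q,g))\mathbf a_g$. The sum is over its admissible bins, and $\sigma_t$ denotes the score in state $t$.
- The wire $q$ of sensor $j$, with head $g$, is placed at $\mathbf x_q=L\mathbf v_q+\mathbf a_j+\frac34\mathbf a_g$.
- Every item has a *mirror* at $2\mathbf a_g-\mathbf x_q$, where $g$ is its bin in state $0$. Items and mirrors have weight $w$.
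- For $p\in\mathcal P$ and $i\in[m]$, there is a *data point* of weight $1$ at
$$Rp+2R\,\mathbf n_{p,i}+\frac{1/2-\theta}{h}\,\mathbf f+\delta\,\mathbf t_p,\qquad\text{where }\theta=\tfrac12w\delta L\chi.$$
Here $\mathcal P$ has its own coordinates, and the $\mathbf n_{p,i}$ are new coordinate vectors. The vector $\mathbf t_p$ is the coordinate of the first column of $p$, and $\chi$ is the column entry of the output table.

Let $k$ be $k_1$ plus the number of heavy anchors.

### Seeding

Heavy anchors are at distance at least $1$ from one another. For large $M$, they are all drawn first with probability at least $0.99$. After that, each unoccupied slot has sampling mass $1$. The data points have total mass at most $7m^6$, and for small $w$ the items and mirrors have negligible mass.

Each of the remaining $k_1\le m$ seeds is therefore a data point with probability at most $8/K$. By Markov's inequality, more than $k_1-k_0$ of them are data points with probability at most $80/(K\eta)\le0.04$. So with probability at least $0.9$, the seeds are the heavy anchors, at least $k_0$ slots, and some data points. We condition on this event.

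### The Satisfiable Case

A point $\mathbf x$ chooses the center maximizing $\Gamma=\langle\mathbf x,\mathbf c\rangle-\|\mathbf c\|^2/2$. We show by induction that iteration $t\le t_0$ produces state $t$. Until then, occupied slots have their centers exactly at home, and centers seeded at data points do not move. The centers of stores and of the dump are within $O(M^{-2})$ of home. Every other bin has center
$$\mathbf c_g=\mathbf a_g+\epsilon\sum_{q\in g\text{ in state }t}(\mathbf x_q-\mathbf a_g)-\epsilon\sum_{q\in g\text{ in state }0}(\mathbf x_q-\mathbf a_g)+O(M^{-2}).\tag{4}$$
The seeds satisfy these conditions for $t=0$.

Data points have squared norm at most $7R^2$ and pairwise squared distance at least $8R^2$. Their inner products with all other points are at most $2$. So a center seeded at a data point attracts only that point. Every other data point has $\Gamma=-\theta$ at an occupied slot, $\Gamma=O(M^{-2})$ at the dump, and $\Gamma=-\frac12+O(\epsilon)$ at the other bins. It goes to the dump.

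For the remaining points, up to $O(\epsilon)$, the value of $\Gamma$ is $0$ at the dump. It is at most $h^2-\frac12$ at every other bin, with these exceptions:

- an anchor or mirror has value $\frac12$ at its own bin;
- a sensor wire has value $\frac12$ at its slot and $\frac14$ at its head;
- any other item has value $\frac12$ at its two admissible bins.

Thus anchors and mirrors stay in their own bins, except that those of unoccupied slots go to the dump. A sensor wire goes to its head exactly when its slot is unoccupied, as promised. For any other item and an admissible bin that has a center, (4) gives
$$\Gamma=\tfrac12+\epsilon L^2\big(\sigma_t(q,g)\pm3Q/L^2\big).$$
This also holds for stores and slots, whose scores have not changed. Since $6Q/L^2<1/Q$, the item goes to its preferred bin. Wires into unoccupied slots stay at their tails, as they should. Each mirror contributes the subtracted term in (4), and a sensor wire and its mirror cancel in an occupied slot. This completes the induction.

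In state $t_0$, each of the $k_0$ chosen slots holds the wires of its part. Its center has moved by $(w+O(w^2))\sum_q(\mathbf x_q-\mathbf a_j)$, summed over these wires. A data point of $p$ now has $\Gamma=-\theta+w\delta L\chi+O(w^2)+O(\epsilon)$ at the slot of its part. This is at least $\theta/2$. At the other slots its value is still negative. So the next iteration partitions the data points as in Lemma 4, and leaves every anchor where it was.

To bound the cost of this partition, serve each chosen slot's cluster from $R$ times the mean of its part. Serve every other bin from its home. The data points then cost $m^5(m-k_0+4m)+O(m^4)$. The slot anchors cost at most $J+O(k_0R^2)$, and for small $w$ the items and mirrors cost at most $1$. A data point that is a seed keeps its own center and costs nothing. Later iterations do not increase the cost, so the final cost is at most
$$\Lambda=m^5\big(m-k_0+(4+K)m+C_1\big)$$
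for an absolute constant $C_1$.

### The Unsatisfiable Case

Consider $k$ centers of cost at most $2\Lambda$. Each heavy anchor has its own center within distance $\sqrt{2\Lambda/M}$.

Project onto three orthogonal blocks of coordinates: those of $\mathcal P$, the $\mathbf n_{p,i}$, and the $\mathbf e_j$ of the slots. All heavy anchors project to the origin. For large $M$, replacing their centers by the origin changes the projected cost of the data points and slot anchors by at most $1$. This leaves at most $k_1+1$ centers, and we bound the cost in each block separately.

By Lemma 4, the first block costs at least $m^5(m-k_0+\eta m/5-4/3)$. Any $a$ orthonormal points cost at least $a-b$ with $b$ centers. So the second block costs at least $4R^2(m^2-k_1-1)$, and the third costs at least $(1-h^2)(J-k_1-1)$. The total is at least
$$\Lambda+m^5\big(\eta m/5-O(1)\big).$$
For large $m$ this exceeds $\alpha\Lambda$, where $\alpha=1+\eta/(6(K+5))$. Clearing denominators in the weights completes the proof of Theorem 3. ◀
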